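\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sp{\mathbb{S}}
\def\Ob{\mathcal{O}}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\begin{document}

\title[Isolated singularities of the distance function]{Isolated singularities of the distance function\\ on the boundary of an obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the length of the shortest Euclidean path to a point target around a compact obstacle in $\R^n$. First, for every $n\ge 3$, we construct smooth star-shaped obstacles for which this function has an isolated singular point on the boundary of the obstacle. This disproves, in these dimensions, the boundary propagation theorem stated by Albano, Basco and Cannarsa for general obstacles. Then, we show that every compact subset of $\R^{n-2}$ occurs as an isolated part of the singular set. Finally, we determine the sets of reachable gradients that can occur at an isolated boundary singularity: their tangential projections are exactly the compact convex subsets of the closed unit ball of dimension between $1$ and $n-2$. From every singular point of a $C^2$ boundary at which the projection is not of this kind, a Lipschitz singular arc leaves the obstacle transversally.
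\end{abstract}

\subjclass[2020]{49J52, 35F21, 26B25, 49L25}
\keywords{distance function, state constraints, propagation of singularities, focal surfaces}

\maketitle

\section{Introduction and statement of the results}

Let $d(x)$ be the length of a shortest Euclidean path from $x\in\R^n$ to a target $k_0$ that does not enter the interior of a compact obstacle $\Ob$. This paper deals with the singular points of $d$ that lie on $\partial\Ob$, and it answers two questions:
\begin{itemize}
\item can such a point be isolated in the singular set?
\item which sets of reachable gradients force the singularity to propagate?
\end{itemize}
The setting is the Euclidean one of Albano, Basco and Cannarsa \cite{ABC}. Throughout, $n\geq 2$ and

\medskip
\noindent
(O) $\Ob\subset\R^n$ is the closure of a bounded $C^2$ domain, $\Omega:=\R^n\setminus\Ob$ is connected, and $k_0\in\Omega$.
\medskip

For $x\in\overline\Omega\setminus\{k_0\}$, the set of \emph{reachable gradients} is
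$$
D^*d(x)=\{p\in\R^n\ |\ p=\lim Dd(x_j)\ \text{ for some } x_j\in\Omega,\ x_j\to x\},
$$
where the $x_j$ are points of differentiability. The \emph{singular set} $\Sigma(d)$ consists of the points of $\overline\Omega\setminus\{k_0\}$ at which $D^*d$ is not a singleton. In $\Omega\setminus\{k_0\}$, these are the points at which $d$ is not differentiable.

For $x\in\partial\Ob$, let $\nu(x)$ be the outward unit normal to $\Ob$, and define the set of \emph{tangential reachable gradients}
$$
D^*_\tau d(x)=\{p-\langle p,\nu(x)\rangle\nu(x)\ |\ p\in D^*d(x)\}.
$$
It is a compact subset of the closed unit ball of the tangent hyperplane. Every $p\in D^*d(x)$ satisfies $|p|=1$ and $\langle p,\nu(x)\rangle\le0$ (see Lemma~\ref{l:min}), so that
\begin{equation}\label{eq:lift}
D^*d(x)=\big\{\xi-\sqrt{1-|\xi|^2}\,\nu(x)\ |\ \xi\in D^*_\tau d(x)\big\}.
\end{equation}

Let us recall the earlier work on propagation. A nonconstant Lipschitz singular arc starts from every point of $\Sigma(d)\cap\Omega$ \cite[Theorem~1.3]{ABC}. Albano, Cannarsa and Sinestrari \cite[Theorem~1.2]{ACS} extended this result to Riemannian metrics, again for points outside the obstacle. They also found a planar obstacle with no singular point on its boundary. As for boundary singularities, \cite[Theorem~1.4]{ABC} gives propagation to infinity when $\Ob$ is convex. For general obstacles, \cite[Theorem~1.5]{ABC} asserts that every point of $\Sigma(d)\cap\partial\Ob$ is a limit of points of $\Sigma(d)\cap\Omega$, and it is concluded there that every singular point lies on a nontrivial singular continuum.

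Our first result shows that the last two assertions fail in every dimension $n\geq3$. We call a set \emph{smooth and star-shaped} if it has the form $\{o+su\ |\ u\in\Sp^{n-1},\ 0\le s\le\rho(u)\}$, with $o\in\R^n$ and a positive radial function $\rho\in C^\infty(\Sp^{n-1})$. Such a set, with any target outside it, satisfies (O).

\begin{theorem}[Isolated singularities]\label{t:iso}
Let $n\geq3$, and let $C$ be a compact convex subset of the closed unit ball of $\R^{n-1}$ with $1\le\dim C\le n-2$. Then there exist a smooth star-shaped obstacle $\Ob$, a target $k_0\notin\Ob$, and an open ball $B$ centered at $0$, such that
$$
\Ob\cap B=\{x_n\le0\}\cap B,\qquad \Sigma(d)\cap B=\{0\},\qquad D^*_\tau d(0)=C\times\{0\}.
$$
\end{theorem}

\begin{remark}
The proof of \cite[Theorem~1.5]{ABC} uses the map $u(x)=(x_0-x)/|x_0-x|$ on $\partial\Ob\setminus\{x_0\}$, and takes every critical point of $u$ to be critical for $\langle\nu(x_0),u\rangle$. This is correct for $n=2$, where $du$ vanishes at critical points. For $n\geq3$, one only knows that $du$ has a nontrivial kernel. Our examples do not conflict with \cite[Theorems~1.3 and~1.4]{ABC}.
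\end{remark}

Propagation may fail on sets much larger than a point.

\begin{theorem}[Prescribed singular sets]\label{t:set}
Let $n\geq3$, and let $E\subset\R^{n-2}$ be a nonempty compact set. Then there exist a smooth star-shaped obstacle $\Ob$, a target $k_0\notin\Ob$, and an open ball $B$ centered at $0$, such that
$$
\Ob\cap B=\{x_n\le0\}\cap B,\qquad \Sigma(d)\cap B=E\times\{(0,0)\}.
$$
\end{theorem}

\begin{remark}
Take for $E$ a Cantor set of positive measure. Then the singular points that lie on no nontrivial singular continuum have positive $(n-2)$-dimensional Hausdorff measure. No larger dimension is possible. Indeed, by \cite[Theorems~1.2 and~2.7]{ABC}, the restriction of $d$ to $\partial\Ob$ is, in local charts, a semiconcave function of $n-1$ variables. By \eqref{eq:lift}, it has two distinct supergradients at every point of $\Sigma(d)\cap\partial\Ob$. Hence this set is countably $(n-2)$-rectifiable (see \cite[Chapter~4]{CS}).
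\end{remark}

The next result shows that Theorem~\ref{t:iso} covers all the sets of gradients for which propagation can fail.

\begin{theorem}[Propagation]\label{t:prop}
Under Assumption (O), let $x_0\in\Sigma(d)\cap\partial\Ob$.
\begin{itemize}
\item[$(i)$] $D^*_\tau d(x_0)$ has measure zero in the tangent hyperplane.
\item[$(ii)$] If $D^*_\tau d(x_0)$ is not convex, then there exist $\sigma>0$, a unit vector $v$ with $\langle v,\nu(x_0)\rangle>0$, and a Lipschitz arc $x:[0,\sigma]\to\Sigma(d)$, such that $x(t)\in\Omega$ for $t>0$ and
$$
x(t)=x_0+tv+o(t)\qquad\text{as }t\to0^+.
$$
\end{itemize}
\end{theorem}

In particular, the arc exists if $n=2$, and also if $D^*d(x_0)$ is disconnected (for instance, finite). Combining Theorems~\ref{t:iso} and~\ref{t:prop}, we obtain the following classification.

\begin{corollary}
A subset $C$ of the closed unit ball of $\R^{n-1}$ equals $D^*_\tau d(x_0)$, up to a linear isometry, for some $\Ob$ and $k_0$ satisfying (O) and some isolated point $x_0\in\partial\Ob$ of $\Sigma(d)$, if and only if $C$ is compact and convex and $1\le\dim C\le n-2$.
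\end{corollary}

\begin{remark}
Part $(i)$ of Theorem~\ref{t:prop} comes from the transversality argument in the proof of \cite[Theorem~1.5]{ABC}. The assumption of part $(ii)$ is equivalent to that of \cite[Theorem~2.10]{ABC}. That result, like \cite[Theorem~2.9]{ABC}, produces a family $x(t)$ of singular points which is only known to be continuous at $t=0$. What is added here is the Lipschitz continuity, and hence a singular continuum. We use the penalization method of Albano and Cannarsa \cite{AC}. Their theorem does not apply directly, because $d$ need not be linearly semiconcave up to the boundary \cite[Proposition~1.1]{ABC}.
\end{remark}

Theorems~\ref{t:iso} and~\ref{t:set} are deduced from Proposition~\ref{p:real}, which gives an exact min--max formula for $d$ containing an arbitrary small smooth function. To obtain it, we start from the rays that converge to the axis behind a body of revolution. We perturb the rays, and we take their focal surface as part of the boundary of a new body. Then we enlarge the body on one side of a hyperplane of symmetry, until it has a flat face in that hyperplane.

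The correspondence between families of rays and geodesics on their focal surface is classical; see \cite{Ar} for its role in the problem of bypassing an obstacle. Prescribing singularities by deforming a family of geodesics is in the spirit of Gluck and Singer \cite{GS}, who change the metric. The model for the behaviour of $d$ along the flat face is the well-known concave function $-\sqrt{x_1^4+x_2^2}$, whose only singular point has a segment of reachable gradients.

\section{Proofs}

\subsection{Preliminaries on length minimizers}

A curve is \emph{admissible} for an obstacle if it avoids its interior. For $x\in\overline\Omega$, we denote by $\Gamma^*[x]$ the set of shortest admissible curves from $x$ to $k_0$, parametrized by arc length. We use the following known facts; see \cite[Remarks~2.8, 2.9 and Lemma~2.1]{ABC} or \cite[Theorem~3.1 and Proposition~3.2]{ACS}.

\begin{lemma}\label{l:min}
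Under Assumption (O), let $x\in\overline\Omega\setminus\{k_0\}$. Then $\Gamma^*[x]\neq\emptyset$. Every $\gamma\in\Gamma^*[x]$ is of class $C^{1,1}$, is straight while it stays in $\Omega$, and is tangent to $\partial\Ob$ at each contact time in $]0,d(x)[$. Moreover,
\begin{equation}\label{eq:dstar}
D^*d(x)=\{-\dot\gamma(0)\ |\ \gamma\in\Gamma^*[x]\}.
\end{equation}
\end{lemma}

If $\kappa$ bounds the absolute values of the principal curvatures of $\partial\Ob$, then
\begin{equation}\label{eq:curv}
|\ddot\gamma|\le\kappa\qquad\text{a.e.}
\end{equation}
(cf. \cite{ABB}). Indeed, variations along vector fields tangent to $\partial\Ob$ show that $\ddot\gamma$ is normal to $\partial\Ob$ at almost every contact time. The signed distance from $\gamma(t)$ to $\partial\Ob$ has zero second derivative at almost every such time, so $|\ddot\gamma|$ is the absolute value of a normal curvature.

\subsection{Obstacles with a prescribed distance function}

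Let $n\geq3$. We write $x=(x_1,x',x_n)$ with $x'\in\R^{n-2}$, and we denote by $\B$ the closed unit ball of $\R^{n-2}$. Fix $\theta_0\in\,]0,\pi/2]$ and set
$$
a_0=\frac{1+2\cos\theta_0}{\sin\theta_0},\qquad x_0=a_0e_1,\qquad k_0=-\frac4{\sqrt3}\,e_1,\qquad c_0=\frac5{\sqrt3}+\frac\pi3 .
$$
For $\psi\in C^\infty(\R\times\R^{n-2})$, let $\|\psi\|$ be its $C^4$ norm on $[0,\pi]\times\B$. On this set we define
\begin{align*}
p(\theta,\zeta)&=\big(\cos\theta,\ \zeta\sin\theta,\ -\sqrt{1-|\zeta|^2}\,\sin\theta\big),\\
F_x(\theta,\zeta)&=\langle x,p(\theta,\zeta)\rangle+2\sin\theta+\theta+c_0+\psi(\theta,\zeta).
\end{align*}

\begin{proposition}\label{p:real}
There exist $\epsilon,r>0$ and a nondegenerate compact interval $I\subset\,]0,\pi[$ centered at $\theta_0$, depending only on $n$ and $\theta_0$, with the following property. If $\|\psi\|\le\epsilon$, then there is a smooth star-shaped obstacle $\Ob\not\ni k_0$ such that
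\begin{equation}\label{eq:flat}
\Ob\cap B_r(x_0)=\{x_n\le0\}\cap B_r(x_0)
\end{equation}
and, for every $x\in B_r(x_0)$ with $x_n\geq0$:
\begin{itemize}
\item[$(i)$] for each $\zeta\in\B$, the function $F_x(\cdot,\zeta)$ is strictly concave on $I$ and has an interior maximum point $\theta_x(\zeta)$;
\item[$(ii)$] $d(x)=\min_{\zeta\in\B}\max_{\theta\in I}F_x(\theta,\zeta)$;
\item[$(iii)$] $D^*d(x)=\{p(\theta_x(\zeta),\zeta)\ |\ \zeta\in Z(x)\}$, where $Z(x)$ is the set of points at which the minimum in $(ii)$ is attained.
\end{itemize}
\end{proposition}

\begin{proof}
The numbers $\epsilon$ and $r$ will be reduced finitely many times.

\smallskip
\noindent\emph{Step 1: a body of revolution.}
Consider the circular arc
$$
\{(\sin\theta,2+\cos\theta)\ |\ |\theta|\le3\pi/5\}\subset\R^2.
$$
It is transversal to the half-lines from the origin, because $1+2\cos\theta>0$, and its endpoints lie in $Q=\,]-1,1[\,\times\,]-2,2[$. Join it to its mirror image in the first axis by two arcs contained in $Q$, so as to obtain a smooth closed radial graph, symmetric about that axis and of constant radius near it. Rotation about the $x_1$-axis gives a smooth star-shaped body $K_0\subset\R^n$, centered at $0$, which contains neither $x_0$ nor $k_0$. Its boundary contains the points
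$$
Y_0(\theta,\omega)=\big(\sin\theta,-(2+\cos\theta)\,\omega\big),\qquad|\theta|\le3\pi/5,\quad\omega\in\Sp^{n-2}.
$$
The outward unit normal at these points is $N=-\partial^2_\theta Y_0$. Set
$$
w(\theta,\omega)=\partial_\theta Y_0(\theta,\omega)=(\cos\theta,\ \omega\sin\theta).
$$
With $\theta_*=-\pi/3$ and $\ell=(2+\cos\theta_0)/\sin\theta_0$, we have
\begin{equation}\label{eq:ends}
\begin{split}
x_0&=Y_0(\theta_0,\omega)+\ell\,w(\theta_0,\omega),\\
k_0&=Y_0(\theta_*,\omega)-(\theta_*+c_0)\,w(\theta_*,\omega).
\end{split}
\end{equation}
Let $\gamma_\omega$ be the curve that goes straight from $x_0$ to $Y_0(\theta_0,\omega)$, follows the meridian $Y_0(\cdot,\omega)$ down to $\theta=\theta_*$, and then goes straight to $k_0$. It meets $K_0$ only along its circular part.

We claim that the $\gamma_\omega$ are exactly the minimizers from $x_0$ for the obstacle $K_0$. The map $x\mapsto(x_1,|(x',x_n)|)$ onto the upper half-plane does not increase lengths. The common image of the curves $\gamma_\omega$, closed up by a segment of the axis, bounds the convex hull $H$ of the image of $K_0\cup\{x_0,k_0\}$. The image of any admissible curve from $x_0$ to $k_0$ meets every half-line from the origin in the half-plane, at or beyond the profile of $K_0$. Closing it up by the same segment, we obtain a curve whose convex hull contains $H$. Such a closed curve is at least as long as $\partial H$, with equality only if it traces $\partial H$ once. Finally, away from the axis, the map preserves the length of a curve only if the direction of $(x',x_n)$ is constant along it. The claim follows.

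\smallskip
\noindent\emph{Step 2: the perturbed body.}
The function $g(\theta)=a_0\cos\theta+2\sin\theta+\theta+c_0$ satisfies $g'(\theta_0)=0$ and $g''(\theta_0)=-\ell$. Choose $\delta>0$ such that
$$
g''<0\ \text{ on }\ I:=[\theta_0-\delta,\theta_0+\delta],\qquad J:=[\theta_0-2\delta,\theta_0+2\delta]\subset\,]0,3\pi/5[.
$$
Let $\chi$ be a smooth function, supported in the interior of $J$ and equal to $1$ near $I$. We use $(\theta,\omega)$, with $0<\theta<\pi$, as coordinates of $w(\theta,\omega)\in\Sp^{n-1}$, and we write $\omega=(\zeta,\omega_n)$ with $\zeta\in\B$. Define
\begin{align*}
G(w)&=2\sin\theta+\theta+c_0+\chi(\theta)\psi(\theta,\zeta),\\
f_x(w)&=\langle x,w\rangle+G(w),\\
X(w,s)&=-\nabla G(w)+(s-G(w))\,w,
\end{align*}
where $\nabla$ is the covariant derivative on the sphere. Comparing the components tangent and normal to the sphere, we see that
\begin{equation}\label{eq:ray}
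x=X(w,s)\iff \nabla f_x(w)=0\ \text{ and }\ f_x(w)=s.
\end{equation}
Let $R=\nabla^2G+G\,\mathrm{Id}$, a symmetric operator on $w^\perp$. For $e\in w^\perp$, the derivative of the $\R^n$-valued map $\nabla G$ in the direction $e$ is $\nabla^2G\,e-\langle\nabla G,e\rangle w$. Hence
\begin{equation}\label{eq:dX}
\partial_wX(w,s)[e]=se-Re\in w^\perp,\qquad\partial_sX(w,s)=w.
\end{equation}

Suppose first that $\psi=0$. Then $R$ has the eigenvalue $G+G''=\theta+c_0$ in the direction of $\partial_\theta w$, and the eigenvalue
$$
G+G'\cot\theta=\theta+c_0+\frac{2+\cos\theta}{\sin\theta}
$$
in the orthogonal directions. A direct computation gives $X(w,\theta+c_0)=Y_0(\theta,\omega)$.

Therefore, for small $\|\psi\|$, the least eigenvalue $\lambda(\theta,\omega)$ of $R$ is simple, and so it is smooth on $J\times\Sp^{n-2}$. On this set we put
$$
Y(\theta,\omega)=X\big(w(\theta,\omega),\lambda(\theta,\omega)\big).
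$$
We extend $Y$ and $\lambda$ smoothly to $|\theta|\le3\pi/5$ by setting $Y=Y_0$ and $\lambda=\theta+c_0$ for $\theta\notin J$. As $\|\psi\|\to0$, we have $Y\to Y_0$ and $\lambda\to\theta+c_0$ in $C^2$. Thus, if $\epsilon$ is small, replacing the image of $Y_0$ in $\partial K_0$ by the image $S$ of $Y$ gives the boundary of a smooth star-shaped body $K$, which is disjoint from $B_r(x_0)\cup\{k_0\}$. Its radial function tends to that of $K_0$ in $C^2$ as $\|\psi\|\to0$. Since $G$ is even in $w_n$, the body $K$ is symmetric about $\{x_n=0\}$. We denote by $d_K$ the distance from $k_0$ for the obstacle $K$.

Define $\phi$ on $S$ by $\phi\circ Y=\lambda$. We claim that its gradient along $S$ is
\begin{equation}\label{eq:eik}
\nabla_S\phi\,(Y(\theta,\omega))=w(\theta,\omega).
\end{equation}
This is clear for $\theta\notin J$. For $\theta\in J$, regard $Y$ and $\lambda$ as functions of $w$. By \eqref{eq:dX},
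$$
dY[e]=\lambda e-Re+d\lambda[e]\,w .
$$
Take for $e$ an eigenvector associated with $\lambda$. Since $Y$ is an immersion, $dY[e]$ is a nonzero multiple of $w$, so $w$ is tangent to $S$. Moreover, $\langle dY[e],w\rangle=d\lambda[e]$ for every $e\in w^\perp$. This proves \eqref{eq:eik}.

For small $\epsilon$, the coordinate $\theta$ decreases at a rate close to $1$ along the unit speed flow of $-\nabla_S\phi$. Start from $y=Y(\theta,\omega)$ with $\theta\geq\theta_*$, follow this flow until $\theta=\theta_*$, and then go straight to $k_0$. The last segment is admissible, because $K$ and $K_0$ coincide in $\{x_1<0\}$. By \eqref{eq:ends}, the whole curve has length $\phi(y)$. Hence
\begin{equation}\label{eq:upper}
d_K(y)\le\phi(y).
\end{equation}

\smallskip
\noindent\emph{Step 3: the minimizers for $K$.}
We show that, for small $\epsilon$ and $r$, the following statements hold for all $x\in B_r(x_0)$.
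\begin{itemize}
\item[(A)] If $w$ is a critical point of $f_x$ with $\theta\in I$, then there is a curve from $x$ to $k_0$, admissible for $K$, with initial velocity $-w$ and length $f_x(w)$.
\item[(B)] If $\gamma$ is a minimizer from $x$ for $K$, then $w=-\dot\gamma(0)$ is a critical point of $f_x$ with $\theta\in I$, and $d_K(x)=f_x(w)$.
\end{itemize}
It suffices to take arbitrary sequences $\|\psi_j\|\to0$ and $x_j\to x_0$, with critical points $w_j$ or minimizers $\gamma_j$, and to prove the statements along a subsequence. The objects of Step 2 associated with $\psi_j$ carry the index $j$ when needed.

Let $\rho_j$ be the radial function of $K_j$, and let $b_j(y)=|y|-\rho_j(y/|y|)$. Then $b_j\to b_0$ in $C^2_{loc}(\R^n\setminus\{0\})$. Differentiating the identity $b_0(Y_0)=0$ twice in $\theta$, we find that $\langle D^2b_0(Y_0)w,w\rangle=|Db_0(Y_0)|\geq1$. By Taylor's formula, there is $\beta>0$ such that the following holds for large $j$.
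\begin{itemize}
\item[(T)] Let $e$ be a unit tangent vector to $\partial K_j$ at $y$, with $(y,e)$ at distance at most $\beta$ from $(Y_0(\theta,\omega),\pm w(\theta,\omega))$ for some $\theta\in[\theta_*,\theta_0]$ and some $\omega$. Then $y+se\notin K_j$ for $0<s\le\beta$.
\end{itemize}

To prove (A), we may assume that $w_j\to w(\theta,\omega)$. Then $\theta\in I$ and $g'(\theta)=0$, so $\theta=\theta_0$. By \eqref{eq:ray},
$$
x_j=Y_j(w_j)+\ell_jw_j,\qquad\ell_j=f_{x_j}(w_j)-\lambda_j(w_j),
$$
and $\ell_j\to\ell>0$ by \eqref{eq:ends}. The segments $[Y_j(w_j),x_j]$ are tangent to $\partial K_j$ at their first endpoint. They converge to $[Y_0(\theta_0,\omega),x_0]$, which meets $K_0$ only at its first endpoint. Together with (T), this shows that they are admissible for large $j$. Going from $x_j$ to $Y_j(w_j)$, and then along the curve used for \eqref{eq:upper}, we obtain the length $\ell_j+\lambda_j(w_j)=f_{x_j}(w_j)$.

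We turn to (B). The maps $y\mapsto(\rho_j/\rho_0)(y/|y|)\,y$ send the exterior of $K_0$ onto that of $K_j$, and they tend to the identity in $C^1_{loc}(\R^n\setminus\{0\})$. So $\limsup d_{K_j}(x_j)\le d_{K_0}(x_0)$. The bound \eqref{eq:curv} is uniform in $j$. Hence a subsequence of $\gamma_j$ converges in $C^1$ to a minimizer from $x_0$ for $K_0$, that is, to some $\gamma_\omega$.

Let $[s_0,t_0]$ be the time interval of the circular part of $\gamma_\omega$. On it, $\gamma_\omega$ contains no segment, and outside it $\gamma_\omega$ avoids $K_0$. Since $\gamma_j$ is straight off $K_j$, it follows that $\gamma_j$ touches $K_j$ for large $j$, and that its first and last contact times satisfy $s_j\to s_0$ and $t_j\to t_0$. If $\gamma_j$ leaves $\partial K_j$ between these times, then it does so tangentially, and by (T) it contains a segment of length $\beta$ within $[s_j,t_j]$. This can happen only for finitely many $j$. Therefore $\gamma_j([s_j,t_j])\subset S_j$ for large $j$.

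Set $y_j=\gamma_j(s_j)$ and $z_j=\gamma_j(t_j)$. The point $z_j$ lies in the unperturbed region $\theta\in[-\pi/2,0]$, and the tangent hyperplane at $z_j$ contains $k_0$. On this interval, the function
$$
\langle Y_0-k_0,N\rangle=1+2\cos\theta+\tfrac4{\sqrt3}\sin\theta
$$
is strictly increasing and vanishes at $\theta_*$. Hence $z_j$ has $\theta=\theta_*$, and $|z_j-k_0|=\phi_j(z_j)$. By \eqref{eq:upper},
\begin{align*}
\phi_j(y_j)\geq d_{K_j}(y_j)&=t_j-s_j+\phi_j(z_j)\\
&=\phi_j(y_j)+\int_{s_j}^{t_j}\big(1+\langle\nabla_{S_j}\phi_j(\gamma_j),\dot\gamma_j\rangle\big)\,dt .
\end{align*}
The integrand is continuous and nonnegative by \eqref{eq:eik}. So $d_{K_j}(y_j)=\phi_j(y_j)$, and $\dot\gamma_j=-\nabla_{S_j}\phi_j(\gamma_j)$ on $[s_j,t_j]$. Write $y_j=Y_j(w_j)$; the angle $\theta$ of $w_j$ tends to $\theta_0$. Then $\dot\gamma_j(0)=\dot\gamma_j(s_j)=-w_j$, and
$$
x_j=y_j+s_jw_j=X_j\big(w_j,\lambda_j(w_j)+s_j\big),\qquad d_{K_j}(x_j)=\lambda_j(w_j)+s_j .
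$$
Now (B) follows from \eqref{eq:ray}.

\smallskip
\noindent\emph{Step 4: a formula for $d_K$.}
The functions $\theta\mapsto f_x(w(\theta,\omega))$ tend to $g$ in $C^2(I)$, uniformly in $\omega$, as $x\to x_0$ and $\|\psi\|\to0$. For small $\epsilon$ and $r$, each of them has a negative second derivative and an interior maximum point $\vartheta_x(\omega)$, which depends smoothly on $\omega$. Let $M_x(\omega)$ be the maximum value. The critical points of $f_x$ with $\theta\in I$ are the vectors $w(\vartheta_x(\omega),\omega)$ for which $\omega$ is a critical point of $M_x$ on $\Sp^{n-2}$. In particular, every minimum point of $M_x$ gives such a vector. Hence (A), (B) and \eqref{eq:dstar} yield
\begin{equation}\label{eq:dK}
\begin{split}
d_K(x)&=\min_{\Sp^{n-2}}M_x,\\
D^*d_K(x)&=\{w(\vartheta_x(\omega),\omega)\ |\ M_x(\omega)=d_K(x)\}.
\end{split}
\end{equation}

\smallskip
\noindent\emph{Step 5: the flat face.}
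Fix $\alpha>0$ so small that $o=-\alpha e_n$ is interior to $K_0$ and $\langle y-o,\nu(y)\rangle>0$ on $\partial K_0$. For small $\epsilon$ the same holds for $K$. So $K$ is smooth and star-shaped about $o$, with a radial function $\varrho_K$ uniformly close to $\varrho_{K_0}$.

Let $u_0=(x_0-o)/|x_0-o|$. If $u\in\Sp^{n-1}$ and $u_n>0$, the half-line $o+su$ reaches $\{x_n=0\}$ at $s=\alpha/u_n$. Since $x_0\notin K_0$, there is a closed spherical cap centered at $u_0$ on which $u_1>0$, $u_n>0$ and $\varrho_{K_0}(u)<\alpha/u_n$. The last inequality also holds for $\varrho_K$ if $\epsilon$ is small. Take a smooth $\mu:\Sp^{n-1}\to[0,1]$, supported in this cap and equal to $1$ near $u_0$. Let $\Ob$ be the smooth star-shaped set with center $o$ and radial function
$$
(1-\mu(u))\,\varrho_K(u)+\mu(u)\,\frac{\alpha}{u_n}.
$$
Then
$$
K\subset\Ob\subset K\cup\{x_1>0,\ x_n\le0\},
$$
so $k_0\notin\Ob$. Moreover, \eqref{eq:flat} holds with a radius $r$ that does not depend on $\psi$.

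By the symmetry of $K$, every point of $\{x_n\geq0\}\setminus\operatorname{int}K$ is a limit of points of $\{x_n>0\}\setminus K\subset\Omega$. Let $x\in B_r(x_0)$ with $x_n\geq0$, and let $\gamma$ be a minimizer from $x$ for $K$. Replacing its last coordinate by the absolute value, we therefore obtain a curve of the same length which is admissible for $\Ob$. Thus $d(x)=d_K(x)$, and every minimizer from $x$ for $\Ob$ is a minimizer for $K$. We claim that
\begin{equation}\label{eq:half}
D^*d(x)=\{w\in D^*d_K(x)\ |\ w_n\le0\}.
\end{equation}
If $x_n=0$, this follows from \eqref{eq:dstar}: a minimizer for $\Ob$ has $\dot\gamma_n(0)\geq0$, and the above replacement does not change an initial velocity with this property. If $x_n>0$, then $d=d_K$ near $x$. In this case every $w\in D^*d_K(x)$ has $w_n\le0$ by \eqref{eq:dK}, because $M_x(\zeta,-\omega_n)<M_x(\zeta,\omega_n)$ for $\omega_n>0$.

In both cases, the minimum of $M_x$ is attained on the hemisphere $\omega=(\zeta,-\sqrt{1-|\zeta|^2})$, $\zeta\in\B$. There, for $\theta\in I$, we have $w(\theta,\omega)=p(\theta,\zeta)$ and $f_x(w)=F_x(\theta,\zeta)$. So $(i)$--$(iii)$ follow from Step 4 and \eqref{eq:half}.
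\end{proof}

When $\psi$ is convex in $\zeta$, the singular points can be read off from $F_x$.

\begin{lemma}\label{l:saddle}
In the setting of Proposition~\ref{p:real}, assume that $\psi(\theta,\cdot)$ is convex on $\B$ for every $\theta\in I$. Let $x\in B_r(x_0)$ with $x_n\geq0$.
\begin{itemize}
\item[$(i)$] There is $\theta(x)\in\operatorname{int}I$ such that every $\zeta\in Z(x)$ satisfies $\theta_x(\zeta)=\theta(x)$ and minimizes $F_x(\theta(x),\cdot)$ on $\B$.
\item[$(ii)$] If $x_n=0$ and $DF_x(\theta,\zeta)=0$ for some $(\theta,\zeta)\in I\times\B$, then $\theta=\theta(x)$ and $\zeta\in Z(x)$.
\item[$(iii)$] If $x\in\Sigma(d)$, then $x_n=0$, and there is $(\theta,\zeta)\in I\times\operatorname{int}\B$ at which $DF_x=0$ and $D^2_\zeta\psi$ is not positive definite.
\end{itemize}
\end{lemma}

\begin{proof}
The function $-\sqrt{1-|\zeta|^2}$ is strictly convex on $\B$. So $F_x$ is continuous on $I\times\B$, concave in $\theta$ and convex in $\zeta$. By the minimax theorem \cite[Sections~36--37]{R}, its saddle points form a nonempty convex set $\Theta\times Z(x)$. By Proposition~\ref{p:real}$(i)$, $\Theta$ consists of a single interior point of $I$. This gives $(i)$. If $x_n=0$, then $F_x$ is smooth, and each of its critical points in $I\times\B$ is a saddle point. This gives $(ii)$.

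If $x\in\Sigma(d)$, then $Z(x)$ contains a nondegenerate segment, on which $F_x(\theta(x),\cdot)$ is constant. A sum of convex functions is affine on a segment only if each of them is. Hence $x_n=0$, and $\psi(\theta(x),\cdot)$ is affine on the segment. Its midpoint $\zeta$ is interior to $\B$, and $(\theta(x),\zeta)$ has the properties stated in $(iii)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:iso}}

The set $C$ lies in an affine hyperplane of $\R^{n-1}$. This hyperplane is at distance less than $1$ from the origin, because $C$ has at least two points. After an orthogonal change of variables in $\R^{n-1}$, we may write
$$
C=\{(\cos\theta_0,\ \zeta\sin\theta_0)\ |\ \zeta\in Z\},
$$
where $\theta_0\in\,]0,\pi/2]$ and $Z\subset\B$ is compact and convex.

We first construct a convex function $h\in C^\infty(\R^{n-2})$ such that
\begin{equation}\label{eq:h}
h\geq0,\qquad\{h=0\}=Z,\qquad D^2h>0\ \text{ outside }Z.
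\end{equation}
The set $Z$ is the intersection of countably many closed balls $\overline B_{r_j}(\zeta_j)$. Let $q(s)=\int_0^se^{-1/t}\,dt$ for $s>0$ and $q(s)=0$ for $s\le0$. The function $h_j(\zeta)=q(|\zeta-\zeta_j|^2-r_j^2)$ is smooth, convex, and zero on the $j$-th ball. Outside that ball it is positive and has a positive definite Hessian. Then $h=\sum_{j\geq1} c_jh_j$ satisfies \eqref{eq:h}, provided that the numbers $c_j>0$ are small enough for the series to converge in $C^\infty_{loc}$.

Apply Proposition~\ref{p:real} with
$$
\psi(\theta,\zeta)=\epsilon_1\big(h(\zeta)+(\theta-\theta_0)^2|\zeta|^2\big),
$$
where $\epsilon_1>0$ is so small that $\|\psi\|\le\epsilon$. This function is convex in $\zeta$, and $D^2_\zeta\psi>0$ outside $\{\theta_0\}\times Z$. On $\{\theta_0\}\times Z$ we have $D\psi=0$. Hence, on this set and for $x_n=0$,
\begin{equation}\label{eq:crit}
\partial_\theta F_x=(a_0-x_1)\sin\theta_0,\qquad D_\zeta F_x=x'\sin\theta_0 .
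\end{equation}
By Lemma~\ref{l:saddle}$(iii)$ and \eqref{eq:crit}, no point of $B_r(x_0)$ other than $x_0$ is singular.

By Lemma~\ref{l:saddle}$(ii)$ and \eqref{eq:crit}, $\theta(x_0)=\theta_0$ and $Z\subset Z(x_0)$. Conversely, every point of $Z(x_0)$ minimizes $F_{x_0}(\theta_0,\cdot)$, which differs from $\epsilon_1h$ by a constant. So $Z(x_0)=Z$. Proposition~\ref{p:real}$(iii)$ now gives $D^*_\tau d(x_0)=C\times\{0\}$, and in particular $x_0\in\Sigma(d)$. It only remains to translate $x_0$ to the origin. \qed

\subsection{Proof of Theorem \ref{t:set}}

Take $\theta_0=\pi/2$, so that $x_0=e_1$, and let $\epsilon,r,I$ be given by Proposition~\ref{p:real}. Write $\zeta=(\eta,t)$ and $x'=(y,x_{n-1})$, with $\eta,y\in\R^{n-3}$; these two variables are absent if $n=3$. We use
$$
\psi(\theta,\eta,t)=\epsilon_1\big(\tfrac12|\eta|^2+a(\theta,\eta)^2\,t^2\big).
$$
Here $a$ is a smooth function, to be chosen, whose derivatives of orders $0$ to $4$ have norm at most $1/10$ on $[0,\pi]\times\{|\eta|\le1\}$. We fix $\epsilon_1>0$ so that $\|\psi\|\le\epsilon$ for all such $a$.

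For $(\theta,\zeta)\in I\times\B$ and $(u,v)\in\R^{n-3}\times\R$, the quadratic form $\epsilon_1^{-1}D^2_\zeta\psi$ takes at $(u,v)$ the value
$$
|u|^2+2t^2\big(\langle D_\eta a,u\rangle^2+a\langle D^2_\eta a\,u,u\rangle\big)+8atv\langle D_\eta a,u\rangle+2a^2v^2 .
$$
Since $|t|\le1$ and $8|av|\,|D_\eta a|\,|u|\le a^2v^2+16|D_\eta a|^2|u|^2$, this value is at least $\frac12|u|^2+a^2v^2$. Thus $\psi$ is convex in $\zeta$, and $D^2_\zeta\psi>0$ wherever $a\neq0$.

Let $x_n=0$. At a point where $a(\theta,\eta)=0$, the gradient of $a^2t^2$ vanishes. There, whatever the value of $t$, the equation $DF_x=0$ is equivalent to
\begin{equation}\label{eq:Lambda}
x_{n-1}=0,\qquad(x_1,y)=\Lambda(\theta,\eta),
\end{equation}
where
$$
\Lambda(\theta,\eta)=\frac1{\sin\theta}\big(1+2\cos\theta-\epsilon_1|\eta|^2\cot\theta,\ -\epsilon_1\eta\big).
$$
The map $\Lambda$ does not depend on $a$. It sends $(\pi/2,0)$ to $(1,0)$, with Jacobian matrix $\operatorname{diag}(-2,-\epsilon_1,\dots,-\epsilon_1)$ at that point. Choose an open neighborhood $U\subset I\times\{|\eta|<1\}$ of $(\pi/2,0)$ on which $\Lambda$ is a diffeomorphism, with $\Lambda(U)\times\{(0,0)\}\subset B_r(x_0)$. Choose $s>0$ such that $E'=(1,0)+sE\subset\Lambda(U)$. Every compact set is the zero set of a smooth function, which can be multiplied by a small constant. So we may take $a$ with the required bounds and with
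$$
\{a=0\}=(\Lambda|_U)^{-1}(E').
$$

Let $\Ob$ be the corresponding obstacle. By Lemma~\ref{l:saddle}$(iii)$ and \eqref{eq:Lambda}, the set $\Sigma(d)\cap B_r(x_0)$ is contained in $E'\times\{(0,0)\}$. Conversely, let $x=(\Lambda(\theta,\eta),0,0)$ with $a(\theta,\eta)=0$. By Lemma~\ref{l:saddle}$(ii)$, $Z(x)$ contains the nondegenerate segment $\{(\eta,t)\ |\ t^2\le1-|\eta|^2\}$. Since $p(\theta,\cdot)$ is injective, $x\in\Sigma(d)$. Therefore
$$
\Sigma(d)\cap B_r(x_0)=E'\times\{(0,0)\}.
$$
Applying the similarity $x\mapsto(x-x_0)/s$ to the obstacle and the target, we obtain the theorem. \qed

\subsection{Proof of Theorem \ref{t:prop} (i)}

From now on, $\Ob$ and $k_0$ are arbitrary data satisfying (O), $x_0\in\Sigma(d)\cap\partial\Ob$, and $\nu=\nu(x_0)$.

Let $p\in D^*d(x_0)$ with $\langle p,\nu\rangle<0$. By Lemma~\ref{l:min}, a minimizer follows the half-line $x_0-tp$ until it either reaches $k_0$ or touches $\partial\Ob$ tangentially at a point other than $x_0$. The first case occurs for at most one $p$. In the second, $p$ is a critical value of
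$$
\partial\Ob\setminus\{x_0\}\ni z\mapsto\frac{x_0-z}{|x_0-z|}\in\Sp^{n-1}.
$$
This is a $C^1$ map between manifolds of the same dimension, so its critical values form a null set by Sard's theorem. The remaining elements of $D^*d(x_0)$ lie on the equator $\langle p,\nu\rangle=0$. Thus $D^*d(x_0)$ has zero $(n-1)$-dimensional measure, and so does its projection. \qed

\subsection{Proof of Theorem \ref{t:prop} (ii)}

We need two lemmas. The first one bounds the growth of the linear semiconcavity constant near the obstacle. Fix $\rho>0$ such that $\overline B_\rho(z-\rho\nu(z))\subset\Ob$ for all $z\in\partial\Ob$.

\begin{lemma}\label{l:sc}
Let $h>0$, and let $B$ be a closed ball with $\dist(B,\Ob)\geq h$ and $\dist(B,k_0)>\sqrt{\rho h}$. Then $d(y)-|y|^2/(2\sqrt{\rho h})$ is concave on $B$.
\end{lemma}

\begin{proof}
Let $y\in B$, $\gamma\in\Gamma^*[y]$ and $L=\sqrt{\rho h}$. If $\gamma$ first touches $\Ob$ at $z$, then $y-z$ is tangent to $\partial\Ob$ at $z$. The interior ball at $z$ gives
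$$
h\le\sqrt{\rho^2+|y-z|^2}-\rho\le\frac{|y-z|^2}{2\rho},
$$
so $|y-z|>L$. Hence $\gamma([0,L])$ is a segment contained in $\Omega$. For $y'$ near $y$, the segment $[y',\gamma(L)]$ is admissible too, and
$$
d(y')\le d(\gamma(L))+|y'-\gamma(L)|\le d(\gamma(L))+\frac{L^2+|y'-\gamma(L)|^2}{2L},
$$
with equality at $y'=y$. Thus the continuous function $d-|\cdot|^2/(2L)$ is locally touched from above by an affine function at every point of $B$. Such a function is concave.
\end{proof}

\begin{lemma}\label{l:blow}
If $\langle z,\nu\rangle>0$, then
$$
\lim_{t\to0^+}\frac{d(x_0+tz)-d(x_0)}t=m(z):=\min_{p\in D^*d(x_0)}\langle p,z\rangle .
$$
\end{lemma}

\begin{proof}
Since $\partial\Ob$ is of class $C^1$, we have $|d(y)-d(y')|\le(1+o(1))|y-y'|$ as $y,y'\to x_0$ in $\overline\Omega$. Fix $M>0$.

Let $p\in D^*d(x_0)$, and take $\gamma\in\Gamma^*[x_0]$ with $\dot\gamma(0)=-p$. Comparing the points $x_0+tz$ and $\gamma(Mt)$, we get
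$$
d(x_0+tz)\le d(x_0)-Mt+t|z+Mp|+o(t).
$$
Since $|z+Mp|-M\to\langle p,z\rangle$ as $M\to\infty$, the upper limit is at most $m(z)$.

Next, let $t_j\to0^+$ realize the lower limit, and let $\gamma_j\in\Gamma^*[x_0+t_jz]$. The graph of $D^*d$ is closed, so we may assume that $-\dot\gamma_j(0)\to p\in D^*d(x_0)$. By \eqref{eq:curv}, $\gamma_j(Mt_j)=x_0+t_j(z-Mp)+o(t_j)$. Comparing this point with $x_0$, we get
$$
d(x_0)\le d(x_0+t_jz)-Mt_j+t_j|z-Mp|+o(t_j).
$$
Since $M-|z-Mp|\to\langle p,z\rangle\geq m(z)$ as $M\to\infty$, the lower limit is at least $m(z)$.
\end{proof}

We now choose the direction of propagation. Set $P=D^*d(x_0)$ and $C=D^*_\tau d(x_0)$. As $C$ is compact and not convex, the relative interior of $\co C$ contains a point $\xi_0\notin C$. The function
$$
H(\xi)=\min\{s\ |\ \xi+s\nu\in\co P\}
$$
is finite and convex on $\co C$, so it has a subgradient $a\in\nu^\perp$ at $\xi_0$. Put
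$$
q=\xi_0+H(\xi_0)\nu,\qquad v=\frac{\nu-a}{|\nu-a|}.
$$
Then $\langle v,\nu\rangle>0$, and $q$ minimizes $\langle\cdot,v\rangle$ on $\co P$. Hence
\begin{equation}\label{eq:face}
m(z)\le\langle q,z\rangle\quad\text{for all }z,\qquad m(v)=\langle q,v\rangle .
\end{equation}
Moreover, $q\in\co P\setminus P$ and $P\subset\Sp^{n-1}$, so $|q|<1$.

Let $\beta=\langle v,\nu\rangle/3$ and $B=\overline B_\beta(v)$. For small $t>0$, the ball $x_0+tB$ is at distance at least $\beta t$ from $\Ob$. Let $z(t)$ be a maximum point on $B$ of
$$
\Phi_t(z)=\frac{d(x_0+tz)-d(x_0)}t-\langle q,z\rangle-\frac12|z-v|^2,
$$
and define $x(t)=x_0+tz(t)$ and $x(0)=x_0$. The functions $\Phi_t$ are equi-Lipschitz on $B$. By Lemma~\ref{l:blow}, they converge uniformly to $m(z)-\langle q,z\rangle-\frac12|z-v|^2$, whose only maximum point is $v$ by \eqref{eq:face}. Therefore $z(t)\to v$, that is, $x(t)=x_0+tv+o(t)$.

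Take $\sigma\in\,]0,\rho\beta/4]$ so small that, for $0<t\le\sigma$, Lemma~\ref{l:sc} applies to $x_0+tB$ with $h=\beta t$, and
$$
|z(t)-v|<\min\{\beta/2,\ 1-|q|\}.
$$
Then $z(t)$ is an interior maximum point, so $p(t):=q+z(t)-v$ is a supergradient of $d$ at $x(t)\in\Omega$. Since $|p(t)|<1$, while $|Dd|=1$ at points of differentiability, we have $x(t)\in\Sigma(d)$.

It remains to prove that the arc is Lipschitz. Let $s,t\in\,]0,\sigma]$, with $s/t$ so close to $1$ that $x(s)$ is interior to $x_0+tB$, and set $y=x(t)-x(s)$. By Lemma~\ref{l:sc},
$$
\langle p(t)-p(s),y\rangle\le\frac{|y|^2}{\sqrt{\rho\beta t}} .
$$
On the other hand, $t(p(t)-p(s))=y-(t-s)z(s)$. Hence
$$
|y|^2-(t-s)\langle z(s),y\rangle\le\sqrt{\frac t{\rho\beta}}\;|y|^2\le\frac12|y|^2,
$$
which gives $|y|\le2|z(s)|\,|t-s|\le4|t-s|$. So $x(\cdot)$ is locally $4$-Lipschitz on $]0,\sigma]$. Being continuous at $0$, it is $4$-Lipschitz on $[0,\sigma]$. \qed

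\end{document}
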